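\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calU}{\mathcal{U}}

\title[A Short Proof of Flow Map Regularity]{A Short Proof of Flow Map Regularity for Families of Finite-State Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

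\begin{document}

\begin{abstract}
Equilibria of a finite-state mean-field game (MFG) solve a forward--backward system of ordinary differential equations. For a parametrized family of games, the flow map sends a time, an initial distribution, and a cost parameter to the equilibrium value function. Hofgard, Cohen, and Lauri\`ere proved that this map is jointly Lipschitz when the costs are monotone, and their guarantees for operator learning rest on that theorem. We give a shorter, self-contained proof. Adding an exponentially decaying multiple of the distribution to the value function makes the terminal cost strongly monotone, after which the classical uniqueness computation yields the Lipschitz estimate directly. The proof uses one Lyapunov function. It needs neither strong concavity of the Hamiltonian nor the master equation, and it covers parametrized running costs as well as terminal costs.
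\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{sec:intro}

The theory of mean-field games (MFGs), which originates in~\cite{HMC} and~\cite{LL}, describes Nash equilibria in large populations through the interaction of one player with the distribution of all the others. When there are finitely many states, an equilibrium solves a backward Hamilton--Jacobi--Bellman (HJB) equation coupled to a forward Kolmogorov--Fokker--Planck (KFP) equation, both of which are ordinary differential equations (ODEs); see~\cite{GMS,BC,CP} and the book~\cite{CD}. Because data are prescribed at both ends of the time interval, Lipschitz dependence on the data does not follow from general ODE theory.

Such dependence is what one needs in order to learn many games at once. Hofgard, Cohen, and Lauri\`ere~\cite{HCL} approximate the \textbf{flow map} of a parametrized family of MFGs by a neural network. Their main theorem, \cite[Theorem~4.1]{HCL}, states that the flow map is jointly Lipschitz in time, the initial distribution, and the parameter. In the original version of~\cite{HCL} the parameter enters the terminal cost, and in the revised version it also enters the running costs. This paper gives one short proof of both statements.

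\medskip
\noindent\textbf{Main Contributions.}
\begin{itemize}
\item \textbf{A shorter proof:} We replace the three coupled estimates of the existing argument by Gronwall's inequality and one completed square (Theorem~\ref{thm:main} and Proposition~\ref{prop:stability}). No stability or regularity result for MFGs is quoted.
\item \textbf{Fewer hypotheses:} We use neither strict concavity of the Hamiltonian, nor Lipschitz continuity of its Hessian, nor differentiability of the mean-field costs. The Hessian need not even exist if the optimal rates are Lipschitz (Corollary~\ref{cor:nonsmooth}).
\end{itemize}

\medskip
\noindent\textbf{Lyapunov Functions.}
Let $v$ and $m$ be the differences of the value functions and of the distributions of two equilibria. Differentiating $v\cdot m$ in time is the uniqueness argument of Lasry and Lions~\cite{LL}. We differentiate $v\cdot m+\lambda(t)|m|^2$ instead. Quadratic corrections to this pairing are an established tool. Following Lions's lectures at the Coll\`ege de France, Bertucci, Lasry, and Lions use them to bound gradients of solutions to finite-state master equations in \cite[Theorem~2]{BLL1} and, with time-dependent weights, in \cite[Theorem~1]{BLL2}. These are the closest precedents for our method. They assume strong monotonicity in either the population variable or the value variable, and neither is available here: the mean-field costs may vanish, and the optimal rates do not change when a constant is added to the value function.

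Our correction can also be read as a shear of phase space. Constant shears are used to uncover displacement monotonicity in~\cite{BM}; see also \cite[Remark~2.11]{Meynard}. The two other devices in our proof are classical: averaging a Jacobian along a segment (Hadamard's lemma), and completing a square with a weight that satisfies a Riccati inequality, as in linear-quadratic control. What we add is the observation that, for finite-state MFGs, a shear that decays in time creates the missing strong monotonicity with no further hypothesis.

\medskip
\noindent\textbf{Related Work.}
The proof in the original version of \cite[Appendix~E.1]{HCL} adapts \cite[Proposition~5]{CP}, which in turn follows the strategy of~\cite{CDLL}; the same scheme appears in~\cite{CLZ}. It has three estimates. The HJB equation bounds $v$ in terms of $m$. The KFP equation bounds $m$ in terms of a population-weighted integral of the discrete gradient of $v$. A duality computation, using strong concavity of the Hamiltonian, bounds this integral in terms of $v$, $m$, and the data. The loop is closed by the Cauchy--Schwarz inequality and two applications of Young's inequality, and regularity in time is taken from the theory of the master equation. Our proof has no weighted gradient integral and no separate KFP estimate, which is why strong concavity disappears. Weakened forms of strong monotonicity have also been used for forward--backward stochastic systems, for instance in~\cite{BHTY,Keyworth}.

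\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:background} introduces the MFG system and its flow map. Section~\ref{sec:method} describes the method, and Section~\ref{sec:guarantees} states the results. Appendix~\ref{sec:assumptions} checks that our assumption follows from those of~\cite{HCL}, and Appendix~\ref{sec:proofs} contains the proofs.

\section{Background}
\label{sec:background}

We write the MFG system in vector form in Section~\ref{sec:mfg} and pass to families of games in Section~\ref{sec:flow}. Functions on $[d]:=\{1,\dots,d\}$ are identified with vectors in $\R^d$, and $\calP([d])$ is the probability simplex. We use $|\cdot|$ for the Euclidean norm and the induced matrix norm, and a dot above a function for its time derivative.

\subsection{Finite-State MFGs}
\label{sec:mfg}

\noindent\textbf{Controls and costs.}
Fix a horizon $T>0$ and a compact set $\A\subseteq[0,\infty)$. A player in state $x$ selects jump rates from
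\[
\A^d_{-x}:=\Big\{a\in\R^d:\ a_y\in\A\text{ for }y\neq x,\ \ \textstyle\sum_{y\in[d]}a_y=0\Big\}.
\]
When the population has distribution $\mu$, the running cost is $f(x,a)+F(x,\mu)$ and the terminal cost is $g(x,\mu)$. We regard $F$ and $g$ as maps from $\calP([d])$ to $\R^d$. Such a map $\phi$ is \textbf{Lasry--Lions monotone}, or simply monotone, if
\[
(\phi(\mu)-\phi(\nu))\cdot(\mu-\nu)\geq0,\qquad\mu,\nu\in\calP([d]).
\]
The \textbf{Hamiltonian} is $H(x,p):=\min_{a\in\A^d_{-x}}\{f(x,a)+a\cdot p\}$, and the minimum is assumed to be attained at a unique point $\gamma^*(x,p)$. We evaluate both only at discrete gradients $p=\Delta_xu:=(u_y-u_x)_{y\in[d]}$. These have $p_x=0$, so it is immaterial whether the term $a_xp_x$ is included.

\medskip
\noindent\textbf{Forward--backward ODE system.}
Define $h:\R^d\to\R^d$ by $h_x(u):=H(x,\Delta_xu)$, and let $Q(u)$ be the matrix whose row $x$ is $\gamma^*(x,\Delta_xu)$. The \textbf{MFG system} with initial distribution $\eta$ asks for a $\calC^1$ pair $(u,\mu):[0,T]\to\R^d\times\calP([d])$ such that
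\begin{equation}
\label{eq:mfg}
\begin{cases}
\dot u=-h(u)-F(\mu), & \textbf{(HJB)}\\
\dot\mu=Q(u)^\top\mu, & \textbf{(KFP)}\\
\mu(0)=\eta,\quad u(T)=g(\mu(T)).
\end{cases}
\end{equation}
The entries of a control sum to zero, so $h_x(u)=\min_a\{f(x,a)+a\cdot u\}$. A minimum of affine functions is concave, and wherever it is differentiable, its gradient is the slope of the affine function that attains the minimum. Hence
\begin{equation}
\label{eq:envelope}
\text{each $h_x$ is concave, and $Q(u)=Dh(u)$ wherever $h$ is differentiable.}
\end{equation}

\subsection{Flow Maps}
\label{sec:flow}

Now let the costs $f_\kappa,F_\kappa,g_\kappa$, and with them $h_\kappa$ and $Q_\kappa$, depend on a parameter $\kappa$ in a compact set $\calK\subseteq\R^k$. The following assumption lists the properties that we use. By Lemma~\ref{lem:assumptions}, it holds under the hypotheses of either version of \cite[Theorem~4.1]{HCL}.

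\begin{assumption}
\label{asmp:main}
There are a convex set $\calU\subseteq\R^d$ and a constant $L>0$ such that:
\begin{enumerate}[(i)]
\item For every $(\eta,\kappa)$, the system~\eqref{eq:mfg} has a solution, and in every solution $u$ takes values in $\calU$.
\item Each $h_\kappa$ is twice continuously differentiable on $\calU$, and $|h_\kappa|$, $|Dh_\kappa|$, and $|D^2h_{\kappa,x}|$, $x\in[d]$, are at most $L$ there.
\item The maps $F_\kappa$ and $g_\kappa$ are monotone, $L$-Lipschitz, and bounded by $L$.
\item For all $u\in\calU$ and $\mu\in\calP([d])$, the quantities $h_\kappa(u)$, $Q_\kappa(u)$, $F_\kappa(\mu)$, and $g_\kappa(\mu)$ are $L$-Lipschitz functions of $\kappa$.
\end{enumerate}
\end{assumption}

\begin{definition}
The \textbf{flow map} $\Phi:[0,T]\times\calP([d])\times\calK\to\R^d$ is $\Phi(t,\eta,\kappa):=u(t)$, where $(u,\mu)$ solves~\eqref{eq:mfg} with data $(\eta,\kappa)$.
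\end{definition}

The solution is unique by Proposition~\ref{prop:stability} below with $\delta=0$, so $\Phi$ is well defined.

\section{A Lyapunov Function for MFGs}
\label{sec:method}

This section explains the three ideas behind the proof in Appendix~\ref{sec:proofs-reg}.

\medskip
\noindent\textbf{Approximate solutions.}
An equilibrium of one game almost solves the system of any nearby game. We can therefore forget the parameter and study a single system.

\begin{definition}
\label{def:approx}
Let $\delta\geq0$. A \textbf{$\delta$-solution} for $(h,F,g,\eta)$ is a $\calC^1$ pair $(u,\mu):[0,T]\to\calU\times\calP([d])$ that satisfies each of the equations
\[
\dot u=-h(u)-F(\mu),\qquad\dot\mu=Dh(u)^\top\mu,\qquad\mu(0)=\eta,\qquad u(T)=g(\mu(T))
\]
up to an error of norm at most $\delta$ (at every time, for the first two).
\end{definition}

\noindent\textbf{Reduction to the terminal time.}
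Given two $\delta$-solutions, put $v:=u_1-u_2$ and $m:=\mu_1-\mu_2$. On a finite state space, the KFP equation can be run backward together with the HJB equation. Since $m(T)$ and $\delta$ control $v(T)$, they control the whole path $(v,m)$. Thus only $m(T)$ has to be estimated.

\medskip
\noindent\textbf{Shearing the value function.}
Monotonicity of $g$ bounds $v(T)\cdot m(T)$ from below, but the bound says nothing about the size of $m(T)$. If we replace $u$ by $u+\lambda(t)\mu$ with $\lambda>0$, the terminal cost becomes the strongly monotone map $\mu\mapsto g(\mu)+\lambda(T)\mu$, and the pairing becomes
\[
E:=(v+\lambda m)\cdot m.
\]
Now $E(T)$ controls $|m(T)|^2$, while $E(0)$ is small because $m(0)$ is. It remains to keep $E$ from increasing by more than the error terms, and the choice $\lambda(t)=e^{-3Lt}$ does this.

\section{Theoretical Guarantees}
\label{sec:guarantees}

Our main result is the following. All proofs for this section are in Appendix~\ref{sec:proofs}.

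\begin{theorem}
\label{thm:main}
Let Assumption~\ref{asmp:main} hold, as it does under the hypotheses of \cite[Theorem~4.1]{HCL}. There is a constant $C$, depending only on $L$ and $T$, such that
\[
|\Phi(t,\eta_1,\kappa_1)-\Phi(s,\eta_2,\kappa_2)|\leq C\big(|t-s|+|\eta_1-\eta_2|+|\kappa_1-\kappa_2|\big)
\]
whenever $t,s\in[0,T]$, $\eta_1,\eta_2\in\calP([d])$, and $\kappa_1,\kappa_2\in\calK$.
\end{theorem}

The approximation and generalization bounds of \cite[Corollaries~4.3 and~4.5]{HCL} are derived there from this statement and the neural network estimates of~\cite{JWY}. Those derivations do not depend on how the theorem is proved, and we do not repeat them. We obtain the theorem from a stability estimate for a single system.

\begin{proposition}
\label{prop:stability}
Let $h:\R^d\to\R^d$ have concave components and be twice continuously differentiable on a convex set $\calU$, with $|Dh|\leq L$ and $|D^2h_x|\leq L$ on $\calU$ for all $x\in[d]$. Let $F,g:\calP([d])\to\R^d$ be monotone and $L$-Lipschitz. Then any two $\delta$-solutions $(u_1,\mu_1)$ and $(u_2,\mu_2)$ for $(h,F,g,\eta)$ satisfy
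\[
|u_1(t)-u_2(t)|+|\mu_1(t)-\mu_2(t)|\leq C\delta,\qquad t\in[0,T],
\]
where $C$ depends only on $L$ and $T$.
\end{proposition}

The proposition allows degenerate Hessians and tolerates small errors in $h$. It can therefore be applied after mollification, which removes the need for second derivatives.

\begin{corollary}
\label{cor:nonsmooth}
Theorem~\ref{thm:main} remains true if Assumption~\ref{asmp:main}(ii) is replaced by the following: $|h_\kappa|\leq L$ on $\calU$, and $Q_\kappa$ is $L$-Lipschitz and bounded by $L$ on $\R^d$.
\end{corollary}

For example, the quadratic benchmark of \cite[Section~5]{HCL} has $\A=[1,3]$ and $f(x,a)=b\sum_{y\neq x}(a_y-2)^2$. The optimal rate from $x$ to $y$ is the projection of $2-(u_y-u_x)/(2b)$ onto $[1,3]$, which is Lipschitz in $u$. Corollary~\ref{cor:nonsmooth} thus covers this model for all $b,T>0$, including when the constraints on the rates are active.

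\section{Conclusion}
\label{sec:conclusion}

Lipschitz regularity of the flow map follows from the Lasry--Lions uniqueness computation once a decaying quadratic term is added to it. The structural inputs are monotonicity of the costs and concavity of the Hamiltonian, and the latter is automatic. The method has two limitations. Its constant grows exponentially in $LT$, where $L$ may depend on $d$. It also runs the KFP equation backward in time, so it does not transfer as written to diffusions on a continuous state space.

\appendix

\section{Comparison of Assumptions}
\label{sec:assumptions}

This appendix confirms that Theorem~\ref{thm:main} contains \cite[Theorem~4.1]{HCL}. The hypotheses of that theorem, \cite[Assumptions~2.1 and~2.2]{HCL}, are as follows.
\begin{itemize}
\item The minimizer $\gamma^*$ is unique. The Hamiltonian is strictly concave and $\calC^2$, with Lipschitz second derivatives, on a set $\mathcal{B}$ that contains the discrete gradients of all the value functions. Here $\mathcal{B}$ is either $\R^d$ or, in \cite[Assumption~B.3]{HCL} and in the revised version, a box $[-R,R]^d$.
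\item The costs $F_\kappa$ and $g_\kappa$ are monotone and $\calC^1$ with Lipschitz derivatives.
\item In the original version, only $g_\kappa$ depends on $\kappa$, and it is Lipschitz in $\kappa$ for the supremum norm. In the revised version, $f_\kappa$, $F_\kappa$, and $g_\kappa$ are all Lipschitz in $\kappa$ for the supremum norm, and $\gamma^*_\kappa(x,p)=D_pH_\kappa(x,p)$ is Lipschitz in $(p,\kappa)\in\mathcal{B}\times\calK$.
\end{itemize}
The constants are uniform in $\kappa$. The original version uses this implicitly and the revised version states it; Remark~\ref{rem:uniform} shows that it cannot be omitted. Existence of solutions is presupposed by the definition of $\Phi$ in~\cite{HCL}. It is a standard consequence of Schauder's theorem \cite[Section~7.2.2]{CD} and plays no part in our estimates.

\begin{lemma}
\label{lem:assumptions}
In either version, these hypotheses imply Assumption~\ref{asmp:main}.
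\end{lemma}

\begin{proof}
All bounds below are uniform in $\kappa$. As $h_{\kappa,x}$ is a minimum, $|h_{\kappa,x}-h_{\kappa',x}|\leq\sup|f_\kappa-f_{\kappa'}|$. So $h_\kappa$, like $F_\kappa$ and $g_\kappa$, is Lipschitz in $\kappa$. Compactness of $\calK$ then bounds $h_\kappa(0)$, $F_\kappa$, and $g_\kappa$, and compactness of $\A$ bounds $Q_\kappa$ and the Lipschitz constant of $h_\kappa$. Hence every solution satisfies $|u(T)|\leq C$ and $|\dot u|\leq C(1+|u|)$, which gives the usual a priori bound $|u|\leq R_0$. The compact convex set
\[
\calU:=\{u\in\R^d:\ |u|\leq R_0,\ \Delta_xu\in\mathcal{B}\text{ for all }x\in[d]\}
\]
therefore satisfies (i) and (iv).

For (ii), only the Hessians remain to be bounded. In the original version they are continuous on $\calU$ and independent of $\kappa$. In the revised version they are controlled by the Lipschitz constant of $\gamma^*_\kappa$.

For (iii), let $\phi$ be a component of $F_\kappa$ or $g_\kappa$. By the mean value theorem along an edge of the simplex, the derivative of $\phi$ in the direction of that edge has size at most $2\sup|\phi|$ at some point. This derivative is Lipschitz, so it is bounded everywhere. The edges span all directions in the simplex, so the Lipschitz constant of $\phi$ is bounded.
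\end{proof}

\begin{remark}
\label{rem:uniform}
Without uniformity in $\kappa$, the theorem is false. Take $d=2$, $F=0$, any admissible $f$, and $\calK=[0,1]$. Let $g_0=0$ and $g_\kappa(x,\mu)=\kappa\arctan\big((\mu(1)-c)/\kappa^2\big)$ for $\kappa>0$, where $\mu(1)$ is the mass of the first state. These costs are smooth in $\mu$ and $3$-Lipschitz in $\kappa$. They do not depend on $x$, so they are monotone and do not affect the optimal rates. The terminal distribution is thus an injective linear function of $\eta$, the same for every $\kappa$. If $c$ is a value taken by its first coordinate, then the Lipschitz constant of $\Phi(T,\cdot,\kappa)$ is of order $1/\kappa$.
\end{remark}

\section{Technical Proofs}
\label{sec:proofs}

In this appendix, $C$ denotes a constant that depends only on $L$ and $T$ and may change from line to line. We write $\calO(r)$ for a scalar or vector of norm at most $Cr$.

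\subsection{Proof of the Regularity Result}
\label{sec:proofs-reg}

In the setting of Proposition~\ref{prop:stability}, put $v:=u_1-u_2$ and $m:=\mu_1-\mu_2$. We begin by subtracting the equations.

\begin{lemma}
\label{lem:linear}
There are matrices $A(t)$ and $B(t)$ of norm at most $L$, with $B(t)$ symmetric and positive semidefinite, such that
\begin{equation}
\label{eq:linear}
\begin{aligned}
\dot v&=-Av-\big(F(\mu_1)-F(\mu_2)\big)+\calO(\delta), &\qquad v(T)&=g(\mu_1(T))-g(\mu_2(T))+\calO(\delta),\\
\dot m&=A^\top m-Bv+\calO(\delta), &\qquad m(0)&=\calO(\delta).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$. For $\theta\in[0,1]$, the point $(u^\theta,\mu^\theta):=(u_2+\theta v,\mu_2+\theta m)$ lies in $\calU\times\calP([d])$. Set
\[
A:=\int_0^1Dh(u^\theta)\,d\theta,\qquad
B:=-\int_0^1\sum_{x\in[d]}\mu^\theta_x\,D^2h_x(u^\theta)\,d\theta.
\]
These matrices have the stated properties because $\mu^\theta$ is a probability vector and each $h_x$ is concave. Integrating the $\theta$-derivatives of $h(u^\theta)$ and of $Dh(u^\theta)^\top\mu^\theta=\sum_x\mu^\theta_x\nabla h_x(u^\theta)$ gives
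\[
h(u_1)-h(u_2)=Av,\qquad Dh(u_1)^\top\mu_1-Dh(u_2)^\top\mu_2=A^\top m-Bv.
\]
Now~\eqref{eq:linear} follows from Definition~\ref{def:approx}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stability}]
Let $N:=|m(T)|+\delta$. Since $F$ and $g$ are Lipschitz, \eqref{eq:linear} gives $|v(T)|\leq CN$ and $|\dot v|+|\dot m|\leq C(|v|+|m|+\delta)$. By Gronwall's inequality, applied backward from $T$,
\begin{equation}
\label{eq:gronwall}
|v(t)|+|m(t)|\leq CN,\qquad t\in[0,T].
\end{equation}
It remains to show that $N\leq C\delta$.

Let $\lambda(t):=e^{-3Lt}$ and $E:=v\cdot m+\lambda|m|^2$, so that $\dot E=m\cdot\dot v+(v+2\lambda m)\cdot\dot m+\dot\lambda|m|^2$. Substitute~\eqref{eq:linear}. The terms $-m\cdot Av$ and $v\cdot A^\top m$ cancel, and the errors contribute $\calO(\delta N)$ by~\eqref{eq:gronwall}. Completing the square in the terms that contain $B$, we find
\begin{align*}
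\dot E={}&-m\cdot\big(F(\mu_1)-F(\mu_2)\big)-(v+\lambda m)\cdot B(v+\lambda m)\\
&+m\cdot\big(\dot\lambda I+2\lambda A+\lambda^2B\big)m+\calO(\delta N).
\end{align*}
The first term is nonpositive because $F$ is monotone, and the second because $B$ is positive semidefinite. The third is at most $(-3L\lambda+2L\lambda+L\lambda^2)|m|^2$, which is nonpositive because $0<\lambda\leq1$. Thus $\dot E\leq C\delta N$. Moreover, $E(0)\leq C\delta N$ by~\eqref{eq:gronwall} and $m(0)=\calO(\delta)$. Hence $E(T)\leq C\delta N$.

Monotonicity of $g$ and the terminal condition in~\eqref{eq:linear} give $v(T)\cdot m(T)\geq-C\delta N$. Therefore
\[
e^{-3LT}|m(T)|^2=E(T)-v(T)\cdot m(T)\leq C\delta N.
\]
As $\delta\leq N$, it follows that $N^2\leq2|m(T)|^2+2\delta^2\leq C\delta N$, and so $N\leq C\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $i=1,2$, let $(u_i,\mu_i)$ solve~\eqref{eq:mfg} with data $(\eta_i,\kappa_i)$, and set
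\begin{equation}
\label{eq:delta}
\delta:=|\eta_1-\eta_2|+2L|\kappa_1-\kappa_2|.
\end{equation}
By~\eqref{eq:envelope}, Assumption~\ref{asmp:main}(iv), and $|\mu_2|\leq1$, both pairs are $\delta$-solutions for $(h_{\kappa_1},F_{\kappa_1},g_{\kappa_1},\eta_1)$, and Proposition~\ref{prop:stability} applies to these data. The HJB equation gives $|\dot u_1|\leq2L$. Consequently,
\[
|u_1(t)-u_2(s)|\leq|u_1(t)-u_1(s)|+|u_1(s)-u_2(s)|\leq2L|t-s|+C\delta.\qedhere
\]
\end{proof}

\subsection{Proof of the Extension to Lipschitz Rates}
\label{sec:proofs-nonsmooth}

\begin{proof}[Proof of Corollary~\ref{cor:nonsmooth}]
Write $h=h_{\kappa_1}$ and $Q=Q_{\kappa_1}$, and let $Q_x$ be row $x$ of $Q$. The formula for $h_x$ as a minimum gives
\[
Q_x(u')\cdot(u'-u)\leq h_x(u')-h_x(u)\leq Q_x(u)\cdot(u'-u),\qquad u,u'\in\R^d.
\]
Since $Q$ is continuous, $h$ is differentiable with $Dh=Q$. Let $h^\varepsilon$ be the convolution of $h$ with a smooth probability density supported in the ball of radius $\varepsilon$ about the origin. Then $h^\varepsilon$ is smooth, has concave components, and satisfies
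\[
|Dh^\varepsilon|\leq L,\qquad|D^2h^\varepsilon_x|\leq L,\qquad|h^\varepsilon-h|\leq L\varepsilon,\qquad|Dh^\varepsilon-Q|\leq L\varepsilon.
\]
With $\delta$ as in~\eqref{eq:delta}, any solutions of~\eqref{eq:mfg} with data $(\eta_1,\kappa_1)$ and $(\eta_2,\kappa_2)$ are therefore $(\delta+L\varepsilon)$-solutions for $(h^\varepsilon,F_{\kappa_1},g_{\kappa_1},\eta_1)$. Applying Proposition~\ref{prop:stability} and letting $\varepsilon\to0$ gives $|u_1-u_2|+|\mu_1-\mu_2|\leq C\delta$. In particular, solutions are unique. The bound $|\dot u_1|\leq2L$ completes the proof as before.
\end{proof}

\end{document}
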